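# The Generalized Krylov Subspace Method with Non-Gradient Denoisers: Acceleration and an Exponential Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Krylov subspace method (GKSM) of Hong, Villa, and Fessler reconstructs MR images with one forward product, one adjoint product, and one denoiser call per iteration. It was designed for gradient-driven denoisers, but it never evaluates their energy and can be run with any denoiser. We determine what is lost when there is no energy. Suppose that the denoiser is nonexpansive and that the underlying plug-and-play iteration contracts with factor $q$, and let $\kappa$ be the norm of the regularized normal matrix. For every fixed $q<1$, we prove that GKSM reaches accuracy $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ iterations, as the conjugate gradient method does. For Cartesian sampling, $\sqrt\kappa$ improves to $\log\kappa$. The constant is polynomial in $1/(1-q)$ for gradient-driven denoisers. For general denoisers its worst-case value is $\exp((1-q)^{-1/2+o(1)})$, and the lower bound holds on every sufficiently large single-coil Cartesian mask. A one-line safeguard restores polynomial dependence.

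## I. Introduction

Compressed sensing MRI recovers an image $x\in\mathbb C^N$ from undersampled data $y\approx Ax$, where $A\in\mathbb C^{M\times N}$. A learned prior is often supplied by a denoiser $D:\mathbb C^N\to\mathbb C^N$, as in Plug-and-Play (PnP) [2] and Regularization by Denoising [3]. For a weight $\alpha>0$, the reconstruction $x^*$ solves

$$\alpha A^{\mathrm H}(Ax-y)+x-D(x)=0. \tag{1}$$

The basic solver is the full-space iteration

$$x_{k+1}=S(x_k):=G^{-1}(b+D(x_k)),\qquad G=I+\alpha A^{\mathrm H}A,\quad b=\alpha A^{\mathrm H}y. \tag{2}$$

Convergence guarantees come from two sources. One is to make $S$ a contraction by controlling the Lipschitz constant of the network [4]–[6]. The other is to use a gradient-driven denoiser $D=I-\alpha\nabla f$ [7], [8], for which (1) is the stationarity condition of $\frac12\|Ax-y\|^2+f(x)$. Common denoisers have nonsymmetric Jacobians and therefore are not gradients [9].

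Applying $G^{-1}$ is expensive with many coils or non-Cartesian trajectories. Hong, Villa, and Fessler [1] avoid it by solving each linear system only on a subspace, which they enlarge by one residual per iteration. Their analysis of this method, GKSM, rests on the decrease of the objective. Their rates for the cost apply after the subspace has been replaced by $\mathbb C^N$.

The algorithm itself never uses a value of $f$. This raises a question: *does GKSM need the denoiser to be a gradient?* For (2), a contraction factor $q$ gives the same guarantee with or without an objective. We show that for GKSM the two cases differ exponentially.

Write $\delta=1-q^2$ and $\kappa=\|G\|$. Let $\chi$ be the ratio of the largest to the smallest nonzero eigenvalue of $A^{\mathrm H}A$, so that $\chi=1$ for single-coil Cartesian sampling. Set

$$R=\min\{\sqrt\kappa,\ \chi^2+\chi\ln\kappa\}.$$

We prove the following results.

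- GKSM needs $O(\Gamma R\ln(e/\epsilon))$ iterations in every dimension. Here $\Gamma=\delta^{-3}$ for gradient-driven denoisers and $\Gamma=(10/\delta)^{22/\sqrt\delta}$ in general.
- In general, $\Gamma$ cannot be smaller than $\exp(c/\sqrt\delta)$. There are Cartesian problems on which (2) needs $O(\ln^2\kappa)$ iterations while GKSM needs $\kappa^{1-o(1)}$.
- If certain enlargements of the subspace are skipped, the iteration count is polynomial in $1/\delta$ for all denoisers in the class.

Section II reviews related work, and Section III states the method. Section IV gives the upper bounds and Section V the lower bound. Proofs are in the appendices.

## II. Preliminaries on Krylov Subspace Methods

For a positive definite system with condition number $\kappa$, the conjugate gradient method (CG) needs $O(\sqrt\kappa\log(1/\epsilon))$ iterations, and this is sharp. The proof uses polynomial approximation, as do the corresponding bounds for nonsymmetric linear systems [10]. For convex minimization, subspace methods can be accelerated by arguments that go back to Nemirovski and rely on function values [11], [12]. Neither approach applies to (1) when $D$ is nonlinear and has no potential.

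Generalized Krylov subspaces were applied to Tikhonov regularization by Lampe et al. [13] and to $\ell_p$–$\ell_q$ problems by Lanza et al. [14]. The convergence proof in [14] lets the subspace fill $\mathbb C^N$. Pasha et al. [15] recently removed that requirement for a modified method. All of these works minimize an objective.

For nonlinear contractions, Toth and Kelley [16] showed that Anderson acceleration is locally no slower than the basic iteration, provided its coefficients stay bounded. Square-root dependence on $\kappa$ is available from extragradient schemes with tuned momentum [17]. We know of no earlier global bound of this kind for a generalized Krylov method on a nonlinear problem without a potential, and of no earlier separation between the two kinds of denoisers for such a method.

## III. GKSM with a General Denoiser

We write $\langle u,v\rangle=u^{\mathrm H}v$ and $\|u\|_G^2=u^{\mathrm H}Gu$, and assume $A^{\mathrm H}y\ne0$.

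**Algorithm 1 (GKSM).** Set $\mathcal V_1=\operatorname{span}\{A^{\mathrm H}y\}$ and choose $x_1\in\mathcal V_1$. For $k=1,2,\dots$:

1. $x_{k+1}=\arg\min_{x\in\mathcal V_k}\ \frac\alpha2\|Ax-y\|^2+\frac12\|x-D(x_k)\|^2$.
2. $r_k=Gx_{k+1}-b-D(x_k)$.
3. $\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{r_k\}$.

Line 1 is equivalent to $x_{k+1}\in\mathcal V_k$ and $r_k\perp\mathcal V_k$. It is also equivalent to $x_{k+1}=P_kS(x_k)$, where $P_k$ is the $G$-orthogonal projector onto $\mathcal V_k$. We say that step $k$ *enlarges* if $\mathcal V_{k+1}\ne\mathcal V_k$.

### A. A Safeguarded Variant

The safeguarded method executes line 3 only if

$$\|r_k\|>\frac{8\sqrt\kappa}{\delta}\,\|x_{k+1}-x_k\|_G, \tag{3}$$

and otherwise sets $\mathcal V_{k+1}=\mathcal V_k$. Unlike Algorithm 1, it needs bounds on $\kappa$ and $q$.

### B. Discussion

For $D=I-\alpha\nabla f$, Algorithm 1 is the unconstrained method of [1] with constant stepsize, metric $B_k=I$, and no switch to the full space. We omit the quasi-Newton metric of [1], since a general denoiser has no Hessian to estimate. The analysis in [1] also covers constraints and nonconvex objectives, which we do not treat.

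## IV. Convergence Analysis

We state one assumption, one definition, and four lemmas, and then the upper bounds.

**Assumption 1.** $D$ is nonexpansive, and there is $q\in[0,1)$ such that $\|S(x)-S(z)\|_G\le q\|x-z\|_G$ for all $x,z$.

Since $G\succeq I$, this holds for every $A$ when $D$ is $q$-Lipschitz. It also holds for every nonexpansive $D$ when $A$ is injective. It implies that (1) has a unique solution $x^*$. Put

$$E_k=\|x_k-x^*\|_G^2,\qquad \phi_k=\min_{v\in\mathcal V_k}\|x^*-v\|_G^2,\qquad \psi_k=\min_{v\in\mathcal V_k}\|x^*-v\|^2.$$

**Definition 1.** For $\epsilon\in(0,1)$, let $T_\epsilon=\inf\{k\ge0:E_{k+1}\le\epsilon E_1\}$ and $\Lambda=\ln(e/\epsilon)$. Step $k$ is *fast* if $E_{k+1}<(1-\delta/2)E_k$, and *slow* otherwise.

By the triangle inequality, a fast step satisfies

$$\|x_{k+1}-x_k\|_G>\tfrac\delta4\sqrt{E_k}. \tag{4}$$

The lemmas below hold under Assumption 1, for any finite $T\le T_\epsilon$, and with any rule for skipping line 3.

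**Lemma 1 (Basic relations).** Let $c_k=|\langle r_k,x^*\rangle|/\|r_k\|$, with $c_k=0$ if $r_k=0$.

(a) $\psi_k\le\phi_k\le E_j$ for $j\le k+1$, and $E_{k+1}\le\phi_k+q^2E_k$. Consequently $E_k\le E_j/\delta$ for $k\ge j$.

(b) $E_{k+1}+\|r_k\|_{G^{-1}}^2\le q^2E_k+2c_k\|r_k\|$. If line 3 is executed, then $c_k^2=\psi_k-\psi_{k+1}$.

(c) If $(s_k)$ is nonincreasing and $0\le s_k\le E_k$, then $\sum_{k\le T}(s_k-s_{k+1})/E_k\le\Lambda$.

**Lemma 2 (Slow steps).** Let $J_{\rm s}$ and $J_{\rm f}$ count the slow and the fast enlarging steps $k\le T$, and let $\tau=J_{\rm f}+9\Lambda/\delta$. Then

$$J_{\rm s}\le\min\Big\{\frac6\delta\sqrt{\kappa\Lambda\tau},\ \ \frac{51\chi^2\Lambda}{\delta^2}+3\chi\tau\ln\kappa\Big\}.$$

**Lemma 3 (Projected fixed points).** Let $z_k$ be the fixed point of $P_kS$, and let $s=\sqrt\delta/2$. Then $\|z_k-x^*\|_G^2\le\phi_k/\delta$. For any $k_1<\dots<k_n$,

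$$\sum_{j<n}\|z_{k_{j+1}}-z_{k_j}\|_G^2\le96\,\delta^{-3/2}\,n^{1-s}\phi_{k_1}.$$

**Lemma 4 (Fast steps).** At most $(10/\delta)^{22/\sqrt\delta}\Lambda$ steps $k\le T$ are fast. If $D$ is the gradient of a real-valued function, at most $64\delta^{-3}\Lambda$ are fast.

Lemma 2 takes the place of the polynomial argument for CG and uses no objective. Its second bound comes from a determinant, in the spirit of Kaporin's analysis of CG [18]. Lemma 3 is a relaxed quasi-orthogonality estimate of the kind introduced by Feischl [19]; see also [20]. It serves only as a tool, and we prove it because we need nonlinear maps and an explicit exponent. The proof uses a fractional difference in the iteration index, a device borrowed from parabolic equations [21].

**Theorem 1 (Iteration complexity of GKSM).** Under Assumption 1, Algorithm 1 satisfies

$$E_{k+1}\le(1+\kappa)\Big(1-\frac{\delta}{1+\kappa}\Big)^kE_1 \tag{5}$$

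and

$$T_\epsilon\le220\,\Gamma R\Lambda,\qquad \Gamma=\begin{cases}\delta^{-3}&\text{if $D$ is a gradient},\\ (10/\delta)^{22/\sqrt\delta}&\text{in general}.\end{cases} \tag{6}$$

**Theorem 2 (Safeguarded method).** Under Assumption 1, the safeguarded method enlarges the subspace at most $51\delta^{-2}R\Lambda$ times in its first $T_\epsilon$ steps, and

$$T_\epsilon=O\big(\delta^{-3}\ln(2\kappa/\delta)\,R\Lambda\big).$$

By Lemma 1(a), every iterate after time $T_\epsilon$ satisfies $E_k\le\epsilon E_1/\delta$. For $D=0$ and $x_1=0$, Algorithm 1 is CG for $Gx=b$, so the factor $\sqrt\kappa\,\Lambda$ cannot be improved in general. For fixed $q$, GKSM thus keeps the full acceleration of CG without an objective and without knowing $\kappa$ or $q$.

## V. A Worst-Case Example

This section shows that the exponential factor in (6) reflects the behavior of the method. We first construct an orbit that never approaches a fixed point, because a small part $\pi_k$ of each update is discarded at the times

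$$\mathcal S=\{k\in\mathbb Z:\ 20\mid k,\ \text{ or }\ k\bmod400\in\{381,\dots,399\}\}.$$

**Lemma 5 (A stalled orbit).** For every integer $L\ge2$ there are $\beta$ with $800\le1/\beta\le800(1+\ln(L+1))$, and vectors $\xi_1=0,\xi_2,\dots,\xi_L,\xi_*,\pi_1,\dots,\pi_L$ in a real Euclidean space, such that:

(a) $\|\xi_k\|\le2.5$, $\|\xi_*\|\le1.6$, $\|\xi_k-\xi_*\|\ge1.4$, and $\|\pi_k\|\le\beta$.

(b) $\pi_k=0$ for $k\notin\mathcal S$, and $\pi_k\perp\xi_j$ for $j\le k$.

(c) The assignment $\xi_{k-1}\mapsto\xi_k+\pi_k$ $(2\le k\le L)$, $\xi_*\mapsto\xi_*$ reduces the squared distance between any two of its $L$ arguments by at least $\beta^2/2$.

**Theorem 3 (Lower bound).** There is an absolute constant $C$ with the following property. Let $L\ge2$, and let $A$ satisfy $AA^{\mathrm H}=I$, $M\ge L$, and $N-M\ge2L$. Let $y\ne0$ and $\alpha\ge CL\ln^8L$. Then there is a map $D$ with Lipschitz constant at most $1-1/(C\ln^2L)$ for which Algorithm 1, started at $x_1=0$, satisfies

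$$\|x_k-x^*\|\ge\tfrac13\|x^*\|\qquad(1\le k\le L+1).$$

Moreover, $Ax^*=y$ and $D(x^*)=x^*$.

In this example, at the times in $\mathcal S$ a tiny data misfit is amplified by $\alpha$ and dominates the residual. The useful part $\pi_k$ of the denoiser's output is then neither applied nor captured by the new basis vector. This loss cancels the progress of the other steps. An objective function would forbid such a cycle from persisting.

Take $\alpha=CL\ln^8L$, denoisers with the Lipschitz constant of Theorem 3, and $\epsilon=1/(10\kappa)$. The numbers of iterations needed to bring the relative error below $1/3$ from $x_1=0$ are then as follows.

| Method | Denoiser | Iterations |
|---|---|---|
| Full-space iteration (2) | any | $O(\ln^2L)$ |
| GKSM | gradient-driven | $O(\ln^8L)$ |
| Safeguarded GKSM | any | $O(\ln^9L)$ |
| GKSM | worst case | more than $L=\kappa^{1-o(1)}$ |

Thus (5) is sharp up to logarithmic factors in this regime. Given a small $\delta$, choose the largest $L$ with $1/(C\ln^2L)\ge\delta$. Since $R\Lambda=O(\ln^2L)$, the best factor $\Gamma$ in (6) for general denoisers obeys

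$$c\,\delta^{-1/2}\le\ln\Gamma\le22\,\delta^{-1/2}\ln(10/\delta)$$

for an absolute constant $c>0$.

## VI. Conclusion

GKSM converges with the acceleration of CG for every contractive denoiser, whether or not it is a gradient. The gradient structure matters as the contraction factor approaches one, where it reduces the worst-case iteration count from exponential to polynomial in $(1-q)^{-1/2}$. This gives a reason for pairing GKSM with gradient-driven denoisers that has no counterpart for the full-space iteration.

Our bounds leave a logarithmic factor in the exponent open, and we have not optimized the power $\delta^{-3}$. The separation is asymptotic, has large constants, and uses complex scalars. We do not know whether it occurs for trained networks or for firmly nonexpansive denoisers.

## Appendix A: Proof of Lemma 1

Here and in Appendix B, let $e_k=x_k-x^*$ and $n_k=D(x_k)-D(x^*)$. By (1) and Assumption 1,

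$$r_k=Ge_{k+1}-n_k,\qquad\|n_k\|_{G^{-1}}^2\le q^2E_k,\qquad\|n_k\|^2\le E_k. \tag{7}$$

(a) The first claim holds because $G\succeq I$ and $x_j\in\mathcal V_k$ for $j\le k+1$. The second follows from the $G$-orthogonal decomposition $e_{k+1}=P_kG^{-1}n_k-(I-P_k)x^*$. Hence $E_{k+1}\le E_j+q^2E_k$ for $k\ge j$, and induction gives the third.

(b) Expand $\|Ge_{k+1}-r_k\|_{G^{-1}}^2\le q^2E_k$ and use $\langle r_k,e_{k+1}\rangle=-\langle r_k,x^*\rangle$. The formula for $c_k^2$ holds because $r_k\perp\mathcal V_k$.

(c) For $k\le T$ we have $E_k\ge\max\{s_k,\epsilon E_1\}$. The sum is therefore at most $\int_0^{E_1}dt/\max\{t,\epsilon E_1\}=\Lambda$. ∎

## Appendix B: Proof of Lemma 2

Let $\mathcal I$ be the set of slow enlarging steps $k\le T$, which we may assume nonempty. At enlarging steps, put $\rho_k=\|r_k\|$, $v_k=r_k/\rho_k$, and $g_k=c_k^2/E_k$. Lemma 1(c), applied to $\psi_k$, gives $\sum_{\mathcal I}g_k\le\Lambda$.

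At a slow step, Lemma 1(b) gives

$$\tfrac\delta2E_k+\|r_k\|_{G^{-1}}^2\le2c_k\|r_k\|. \tag{8}$$

Hence, for $k\in\mathcal I$,

$$c_k\rho_k\ge\frac{\delta E_k}4,\qquad\frac{\|n_k\|}{\rho_k}\le\frac{4\sqrt{g_k}}\delta,\qquad\|v_k\|_{G^{-1}}^2\le\frac{2c_k}{\rho_k}\le\frac{8g_k}\delta. \tag{9}$$

A unit vector $v_0\in\mathcal V_1$ and the vectors $v_k$, $k\le T$, form an orthonormal basis $\mathcal B$ of $\mathcal V_{T+1}$. Each satisfies $\|v\|_{G^{-1}}\le1$, so

$$\sum_{v\in\mathcal B}\|v\|_{G^{-1}}^2\le1+J_{\rm f}+8\Lambda/\delta\le\tau. \tag{10}$$

*First bound.* For $k\in\mathcal I$, let $p_k=(v_k-P_kv_k)/\|v_k-P_kv_k\|_G$. These vectors are $G$-orthonormal and lie in $\mathcal V_{T+1}$. By Bessel's inequality in the $G$-inner product and (10),

$$\sum_{k\in\mathcal I}\|p_k\|^2=\sum_{v\in\mathcal B}\sum_{k\in\mathcal I}|\langle v,p_k\rangle|^2\le\sum_{v\in\mathcal B}\|G^{-1}v\|_G^2\le\tau.$$

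We have $\langle p_k,r_k\rangle=\rho_k/\|v_k-P_kv_k\|_G\ge\rho_k/\sqrt\kappa$. Also, $|\langle p_k,Ge_{k+1}\rangle|^2=|\langle p_k,Gx^*\rangle|^2=\phi_k-\phi_{k+1}$. With (7) and (9), this gives

$$\frac\delta4\le\frac{c_k\rho_k}{E_k}\le\sqrt{\kappa g_k}\left(\sqrt{\frac{\phi_k-\phi_{k+1}}{E_k}}+\|p_k\|\right).$$

Sum over $\mathcal I$, and apply Cauchy–Schwarz and Lemma 1(c). We obtain $\delta J_{\rm s}/4\le\sqrt{\kappa\Lambda}(\sqrt\Lambda+\sqrt\tau)$. Since $\tau\ge9\Lambda$, the first bound follows.

*Second bound.* Let $Q$ be the orthogonal projector onto $\ker A$. Let $\kappa'\ge\kappa/\chi$ be the smallest eigenvalue of $G$ on $(\ker A)^\perp$. Define

$$Z=I-(1-1/\kappa')Q,\qquad Y=\kappa'ZG^{-1}.$$

The matrix $Y$ is the identity on $\ker A$ and has eigenvalues in $[1/\chi,1]$ on its orthogonal complement. Hence $\|Y\|\le1$, and $\|(Z-Y)v\|\le1-1/\chi+\|Qv\|$ for unit $v$. Also, $Q\preceq G^{-1}$ and $G/\kappa^2\preceq Z^2\preceq I$.

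The space $\mathcal W_k=\mathcal V_k+\operatorname{span}\{e_1\}$ contains $e_{k+1}$, and $Yv_k=(\kappa'Ze_{k+1}-Yn_k)/\rho_k$. Thus, for $k\in\mathcal I$, (9) gives

$$\operatorname{dist}(Zv_k,Z\mathcal W_k)\le1-\frac1\chi+\|Qv_k\|+\frac{\|n_k\|}{\rho_k}\le\exp\Big(-\frac1\chi+\frac{7\sqrt{g_k}}\delta\Big). \tag{11}$$

Let $K=\max\mathcal I$ and $m=J_{\rm s}-1$. Let $V$ have as columns the members of $\mathcal B$ that span $\mathcal V_K$. We compute the square root $\Delta$ of the Gram determinant of $[Ze_1,\ ZV]$ by Gram–Schmidt in two orders.

Take $Ze_1$ first. Each later factor is at most one, and $m$ of them obey (11). Therefore

$$\Delta\le\sqrt{E_1}\,\exp\big(-m/\chi+7\sqrt{m\Lambda}/\delta\big).$$

Taking $Ze_1$ last gives $\Delta^2=\det(V^{\mathrm H}Z^2V)\operatorname{dist}(Zx^*,Z\mathcal V_K)^2$. The eigenvalues $\theta_i$ of $V^{\mathrm H}QV$ lie in $[0,1]$ and, by (10), sum to at most $\tau$. By concavity of the logarithm,

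$$\det(V^{\mathrm H}Z^2V)=\prod_i\big(1-\theta_i+\theta_i/\kappa'^2\big)\ge\kappa^{-2\tau}.$$

Step $K$ is slow, so Lemma 1(a) gives $\phi_K\ge\delta E_K/2\ge\delta\epsilon E_1/2$. The squared distance is therefore at least $\delta\epsilon E_1/(2\kappa^2)$. Comparing the two estimates yields

$$\frac m\chi\le\frac7\delta\sqrt{m\Lambda}+(\tau+1)\ln\kappa+\frac12\ln\frac2{\delta\epsilon}.$$

Finally, use $7\sqrt{m\Lambda}/\delta\le m/(2\chi)+49\chi\Lambda/(2\delta^2)$, $\ln(2/(\delta\epsilon))\le\Lambda/\delta$, and $2(\tau+1)\le3\tau$. ∎

## Appendix C: Proof of Lemma 3

All norms and inner products in this appendix are those of $G$. For $1\le j\le n$, let $u_j=z_{k_j}-x^*$ and $w_j=S(z_{k_j})-x^*$. Set $u_j=w_j=0$ for all other $j\in\mathbb Z$. Then $\|w_i-w_j\|\le q\|u_i-u_j\|$ for all $i,j\in\mathbb Z$.

Fix $1\le j\le n$, and write $P=P_{k_j}$ and $\phi=\phi_{k_j}$. From $u_j=Pw_j-(I-P)x^*$ we get

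$$\|u_j\|^2=\phi+\|Pw_j\|^2\le\phi+q^2\|u_j\|^2-\|(I-P)w_j\|^2.$$

Thus $\delta\|u_j\|^2+\|(I-P)w_j\|^2\le\phi$, which proves the first claim. Moreover, $u_j-w_j=-(I-P)(x^*+w_j)$, so

$$u_j-w_j\perp\mathcal V_{k_j},\qquad\operatorname{Re}\langle u_j-w_j,u_j\rangle\le2\phi_{k_1}. \tag{12}$$

Write $(1-\zeta)^s=1-\sum_{m\ge1}b_m\zeta^m$. Then $b_m>0$, $b_1=s$, $\sum b_m=1$, and

$$\sum_{m\ge j}b_m=\prod_{i=1}^{j-1}(1-s/i)\le j^{-s}.$$

Define

$$(\partial u)_j=\sum_mb_m(u_j-u_{j-m}),\qquad[u]^2=\frac12\sum_{j\in\mathbb Z}\sum_mb_m\|u_j-u_{j-m}\|^2.$$

The Fourier symbol of $\partial$ is $\sigma(\omega)=(1-e^{-i\omega})^s$, whose argument is at most $\pi s/2$ in modulus. By Parseval's identity, with normalized measure on the circle,

$$[u]^2=\int\operatorname{Re}\sigma\,\|\hat u\|^2=\operatorname{Re}\sum_j\langle u_j,(\partial u)_j\rangle.$$

Since $[w]\le q[u]$,

$$\Big|\sum_j\langle w_j,(\partial u)_j\rangle\Big|\le\int|\sigma|\,\|\hat w\|\|\hat u\|\le\frac{[w][u]}{\cos(\pi s/2)}\le\frac{q\,[u]^2}{\cos(\pi s/2)}.$$

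We have $\cos(\pi s/2)\ge1-\pi^2\delta/32$ and $q\le1-\delta/2$, so $1-q/\cos(\pi s/2)\ge\delta/6$. For $m<j\le n$, the difference $u_j-u_{j-m}$ lies in $\mathcal V_{k_j}$. Therefore (12) gives

$$\frac\delta6[u]^2\le\operatorname{Re}\sum_{j=1}^n\langle u_j-w_j,(\partial u)_j\rangle\le2\phi_{k_1}\sum_{j=1}^nj^{-s}\le4\phi_{k_1}n^{1-s}.$$

The claim follows from $[u]^2\ge\frac s2\sum_j\|u_j-u_{j-1}\|^2$. ∎

## Appendix D: Proof of Lemma 4

*Gradient case.* Let $D=\nabla\Psi$ and $\Phi(x)=\frac12\|x\|_G^2-\operatorname{Re}\langle b,x\rangle-\Psi(x)$. Assumption 1 implies

$$|\Psi(z)-\Psi(x)-\operatorname{Re}\langle D(x),z-x\rangle|\le\tfrac q2\|z-x\|_G^2.$$

At $x=x^*$, this shows that $s_k=\Phi(x_k)-\Phi(x^*)$ lies in $[0,E_k]$. At $x=x_k$, together with $r_k\perp x_{k+1}-x_k$, it shows that

$$s_k-s_{k+1}\ge\tfrac{1-q}2\|x_{k+1}-x_k\|_G^2\ge\tfrac\delta4\|x_{k+1}-x_k\|_G^2.$$

By (4), each fast step contributes at least $\delta^3/64$ to the sum in Lemma 1(c).

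*General case.* Split $\{1,\dots,T\}$ into at most $\lceil\ln(1/\epsilon)\rceil\le\Lambda$ intervals, on each of which $\min_{j\le k}E_j$ stays in one range $(a,ea]$ with $a=e^{-i}E_1$. Fix such an interval, with first index $k_0$. Then $E_{k_0}\le ea$, and $E_k>a$ throughout.

Consider the increments $\|z_{k+1}-z_k\|_G$ within the interval. The $j$ largest have at most $2j$ endpoints. Applying Lemma 3 to these endpoints shows that the square of the $j$th largest is at most $192\,\delta^{-3/2}ea\,j^{-s}$. For $p=4/s=8/\sqrt\delta$, the $\ell^p$ norm of the increments is therefore at most $16\,\delta^{-3/4}\sqrt{ea}$.

Let $h_k=\|x_k-z_k\|_G$. Since $P_kS$ is a $q$-contraction with fixed point $z_k$,

$$h_{k+1}\le qh_k+\|z_{k+1}-z_k\|_G,\qquad\|x_{k+1}-x_k\|_G\le2h_k.$$

By Lemma 3, $h_{k_0}\le2\sqrt{ea/\delta}$. Minkowski's inequality and $1-q\ge\delta/2$ give $\|h\|_{\ell^p}\le36\,\delta^{-7/4}\sqrt{ea}$ on the interval. By (4), a fast step has $h_k\ge\delta\sqrt a/8$. The number of fast steps in the interval is thus at most

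$$\big(288\sqrt e\,\delta^{-11/4}\big)^p\le(10/\delta)^{22/\sqrt\delta}.\qquad∎$$

## Appendix E: Proofs of Theorems 1 and 2

*Theorem 1.* Since $\|r_k\|_{G^{-1}}^2\ge\|r_k\|^2/\kappa$, Lemma 1(b) gives $E_{k+1}\le q^2E_k+\kappa(\psi_k-\psi_{k+1})$. Hence $U_k=E_k+\kappa\psi_k$ satisfies $U_{k+1}\le U_k-\delta E_k$. Together with $E_k\le U_k\le(1+\kappa)E_k$, this proves (5).

Take $T=T_\epsilon$. By (8), every slow step $k\le T$ has $r_k\ne0$ and so enlarges. By Lemma 4, there are at most $64\Gamma\Lambda$ fast steps, so $\tau\le73\Gamma\Lambda$. Since $\Gamma\ge\delta^{-2}$, Lemma 2 gives

$$J_{\rm s}\le\Gamma\Lambda\min\{52\sqrt\kappa,\ 51\chi^2+219\chi\ln\kappa\}.$$

Adding the fast steps proves (6). ∎

*Theorem 2.* At a fast step, (7) gives $\|r_k\|\le2\sqrt{\kappa E_k}$, so by (4) the test (3) fails. Thus $J_{\rm f}=0$, and Lemma 2 bounds the number of enlargements by $51\delta^{-2}R\Lambda$.

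Suppose that none of the steps $k_0,\dots,k=k_0+m$ enlarges, and let $a=\min_{j\le k_0}E_j$. These steps apply the same contraction, so Lemma 1(a) gives $\|x_{k+1}-x_k\|_G\le2q^m\sqrt{a/\delta}$. Since (3) fails at step $k$,

$$(1-q)\sqrt{E_k}\le\|x_k-S(x_k)\|_G\le\|x_{k+1}-x_k\|_G+\|r_k\|\le\Big(1+\frac{8\sqrt\kappa}\delta\Big)\,2q^m\sqrt{a/\delta}.$$

Hence $E_k\le a/e$ for some $m=O(\delta^{-1}\ln(2\kappa/\delta))$. Every block of $m+1$ steps therefore contains an enlargement or divides the smallest error so far by $e$. The latter happens at most $\Lambda$ times before $T_\epsilon$. ∎

## Appendix F: Proof of Lemma 5

We combine a stationary sequence with a periodic modulation. Let $p=400$.

*Stationary part.* Let $a_i=4^{-i}\binom{2i}i$ be the Taylor coefficients of $(1-\zeta)^{-1/2}$. They satisfy $\sum_{i=0}^ma_ia_{m-i}=1$ and $a_i^2\le1/(i+1)$. This is the square-root factorization of the summation matrix, used for example in [22]. Put $n=\sum_{i=0}^La_i^2\in[1,1+\ln(L+1)]$ and $\beta=1/(2pn)$. With orthonormal vectors $\mathbf e_i$, define the unit vectors

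$$\zeta_k=n^{-1/2}\sum_{i=0}^La_i\mathbf e_{k-i},\qquad\omega_k=n^{-1/2}\sum_{i=0}^La_i\mathbf e_{k+1+i}.$$

For $1\le j,k\le L$, the distance $\|\zeta_j-\zeta_k\|$ depends only on $k-j$. Also, $\langle\omega_j,\omega_k\rangle\ge0$ and $\langle\omega_j,\zeta_k\rangle=\mathbf 1[j<k]/n$.

*Periodic part.* Every residue modulo $p$ has the form $20u-(-v)$ with $0\le v\le19$, and so is a difference of two elements of $\mathcal S$. Hence

$$W_{jk}=\min\{m\ge1:\ j+m\in\mathcal S,\ k+m\in\mathcal S\}$$

is defined, symmetric, $p$-periodic in each index, and at most $p$. It equals $W_{j-1,k-1}-1$ unless both $j$ and $k$ lie in $\mathcal S$. Therefore

$$W_{jk}-W_{j-1,k-1}\le-1+p\,\mathbf 1[j\in\mathcal S]. \tag{13}$$

The $p\times p$ matrix with entries $p^2\mathbf 1[j=k]+\frac12(W_{jj}+W_{kk})-W_{jk}$ is diagonally dominant. It is thus the Gram matrix of some vectors $\mathbf g_0,\dots,\mathbf g_{p-1}$. With further orthonormal vectors $\mathbf f_k$, put $\eta_k=\mathbf g_{k\bmod p}+\sqrt{W_{kk}}\,\mathbf f_k$. We take the three families $\mathbf e,\mathbf f,\mathbf g$ and one more unit vector $\mathbf e_*$ in mutually orthogonal spaces. For $j\ne k$,

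$$\|\eta_k\|^2=p^2+W_{kk},\qquad\|\eta_j-\eta_k\|^2=2p^2\,\mathbf 1[p\nmid k-j]+2W_{jk}. \tag{14}$$

*The orbit.* Let $\xi_k'=\zeta_k+\beta\eta_k$ and $\xi_*'=\mathbf e_*$. Let $\pi_k=\frac\beta2(\omega_k+\mathbf e_*/n)$ for $k\in\mathcal S$, and $\pi_k=0$ otherwise. Both $\|\pi_j\|^2$ and $\|\pi_j-\pi_k\|^2$ are at most $\beta^2/2$. For $j\in\mathcal S$,

$$\langle\pi_j,\xi_k'\rangle=p\beta^2\,\mathbf 1[j<k],\qquad\langle\pi_j,\xi_*'\rangle=p\beta^2.$$

Using (13) and (14), we get for $2\le j<k\le L$

$$\|\xi_j'+\pi_j-\xi_k'-\pi_k\|^2-\|\xi_{j-1}'-\xi_{k-1}'\|^2\le2\beta^2(W_{jk}-W_{j-1,k-1})+\tfrac{\beta^2}2-2p\beta^2\mathbf 1[j\in\mathcal S]\le-\tfrac{\beta^2}2.$$

Likewise, for $2\le j\le L$,

$$\|\xi_j'+\pi_j-\xi_*'\|^2-\|\xi_{j-1}'-\xi_*'\|^2\le\beta^2(W_{jj}-W_{j-1,j-1})+\tfrac{\beta^2}2-2p\beta^2\mathbf 1[j\in\mathcal S]\le-\tfrac{\beta^2}2.$$

Set $\xi_k=\xi_k'-\xi_1'$ and $\xi_*=\xi_*'-\xi_1'$. Then (b) and (c) hold. Part (a) follows from $1\le\|\xi_k'\|^2\le1.26$ and $\xi_k'\perp\xi_*'$. ∎

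## Appendix G: Proof of Theorem 3

The problem is invariant under the scaling $y\to\lambda y$, $D\to\lambda D(\cdot/\lambda)$, so we may assume $\|y\|=3$. Take the vectors of Lemma 5 and set $t=\beta^2/480$. For $C$ large enough, $\alpha\ge L/t^4$.

Let $\sigma_k=|\mathcal S\cap[1,k]|$. Then $\sigma_k=0$ for $k<20$, and $\sigma_k\le k/10$ always, because each of the two parts of $\mathcal S$ contributes at most $k/20$. Below, the indices $j,l$ range over $\mathcal S\cap[1,L]$. We prescribe the iterates and residuals first and define $D$ last.

*Step 1: Packing into complex lines.* Let $c_1,\dots,c_L$ be an orthonormal basis of $\mathbb C^L$. Apply real Gram–Schmidt to $\xi_2,\dots,\xi_L$, and then to the remaining vectors of Lemma 5. Send the resulting vectors, in order, to $c_1,ic_1,c_2,ic_2,\dots$. After processing $\xi_k$ with $k\in\mathcal S$, skip one entry if necessary, so that the next vector starts a new complex line. At most $L+2\sigma_L\le2L$ entries are used.

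This map is a real isometry, so Lemma 5(a) and (c) are preserved. By Lemma 5(b) and the skips, $\langle\pi_l,\xi_k\rangle=0$ for $k\le l$ in the complex inner product. Moreover, $\xi_k\in\operatorname{span}\{c_1,\dots,c_{m_k}\}$, where $m_k=\lceil(k-1+\sigma_k)/2\rceil$. We have

$$m_k+\sigma_k\le k-1-\sigma_k. \tag{15}$$

This is immediate for $k<20$, and for $k\ge20$ it follows from $0.65k\le0.9k-1$.

Adjoin further orthonormal vectors $w_l,u_l$, and a vector $o$ of norm 3 orthogonal to everything else. Call the resulting space $\mathcal H$. Arrange the $c_i$ and $w_l$ in a queue whose first $m_k+\sigma_k$ entries are, for each $k\le L$, the vectors $c_1,\dots,c_{m_k}$ and $w_l$ with $l\le k$.

*Step 2: Positioning relative to $A$.* Let $f_l=w_l+\pi_l/t$, and let $\Sigma$ be the Gram matrix of these vectors. Its entries are at most $t^{-2}$ in modulus, so $\alpha I-\Sigma\succeq(\alpha/2)I$. By Cholesky factorization, there are vectors

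$$g_l=\gamma_lu_l+g_l',\qquad\gamma_l>0,\quad g_l'\in\operatorname{span}\{u_j:j>l\},$$

with Gram matrix $\alpha I-\Sigma$. The vector $g_l'$ is the projection of $g_l$ onto $\operatorname{span}\{g_j:j>l\}$, so

$$\|g_l'\|^2\le\frac2\alpha\sum_{j>l}|\Sigma_{jl}|^2\le1.$$

The vectors $s_l=f_l+g_l$ are orthogonal to each other and to $o$, and $\|s_l\|^2=\alpha$. Embed $\mathcal H$ into $\mathbb C^N$ by a complex-linear isometry that sends $o$ to $A^{\mathrm H}y$, the $s_l$ into the range of $A^{\mathrm H}$, and the orthogonal complement of these vectors into $\ker A$. This is possible because $M\ge1+\sigma_L$ and $N-M\ge L+\sigma_L$. For $z\in\mathcal H$ with $z\perp o$,

$$G(o+z)-b=o+z+\sum_l\langle s_l,z\rangle s_l. \tag{16}$$

*Step 3: Iterates and residuals.* Let $\upsilon_k\in\operatorname{span}\{u_l:l<k\}$ solve

$$\langle g_l,\upsilon_k\rangle=-\langle\pi_l,\xi_k\rangle/t\qquad(l<k).$$

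Define $\upsilon_*$ in the same way, using $\xi_*$ and all $l$. The matrix of each system is a leading block of the triangular matrix $(\langle g_l,u_j\rangle)$. Its inverse is the corresponding block of the full inverse and so has norm at most $\sqrt{2/\alpha}$. Each right-hand side has at most $L/10$ entries of modulus at most $1/t$. Hence $\|\upsilon_k\|,\|\upsilon_*\|\le t$.

With $w_k=0$ for $k\notin\mathcal S$, set

$$x_1=0,\qquad x_{k+1}=o+\xi_k+\upsilon_k+tw_k\quad(1\le k\le L),\qquad x^*=o+\xi_*+\upsilon_*.$$

Then $\langle s_l,x_{k+1}\rangle=t\,\mathbf 1[l=k]$. For $l<k$ this is the definition of $\upsilon_k$. For $l\ge k$ it follows from $\pi_l\perp\xi_k$ and $g_l\perp\upsilon_k$. Likewise, $\langle s_l,x^*\rangle=0$ for all $l$, so $Ax^*=y$ and $Gx^*-b=x^*$.

For $k\in\mathcal S$, let $r_k=t\gamma_ku_k$. For $k\notin\mathcal S$, let $r_k$ be $t$ times the next unused entry of the queue. Put $\mathcal V_k=\operatorname{span}\{o,r_1,\dots,r_{k-1}\}$. Then $r_k\perp\mathcal V_k$, and $x_{k+1}\in\mathcal V_k$ by (15).

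*Step 4: The denoiser.* Prescribe $D(x^*)=x^*$ and $D(x_k)=Gx_{k+1}-b-r_k$ for $1\le k\le L$. By (16),

$$D(x_k)=\begin{cases}x_{k+1}+\pi_k+tw_k+tg_k',&k\in\mathcal S,\\ x_{k+1}-r_k,&k\notin\mathcal S.\end{cases}$$

Thus $D(x_k)$ is within $4t$ of $o+\xi_k+\pi_k$. For $k\ge2$, the point $x_k$ is within $2t$ of $o+\xi_{k-1}$, and $x^*$ is within $t$ of $o+\xi_*$.

The arguments in Lemma 5(c) are at distance at most 5 from each other, so that assignment reduces every distance by at least $\beta^2/20$. Consequently, $D$ reduces every distance among $x_2,\dots,x_L,x^*$ by at least $\beta^2/20-12t=\beta^2/40$. In particular, these points are distinct. Their distances are at most 6, so $D$ is $q$-Lipschitz on them, with $q=1-\beta^2/240$.

Each of these points has norm at least 3, while its image is within $2.5+\beta+8t<3q$ of $D(x_1)$. The Lipschitz bound therefore also holds for pairs containing $x_1=0$.

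By Kirszbraun's theorem [23], a $q$-Lipschitz map from a subset of a Euclidean space into that space extends to the whole space with the same constant. Extend $D$ to $\mathbb C^N\cong\mathbb R^{2N}$. For $C$ large enough, $q\le1-1/(C\ln^2L)$.

The point $x^*$ solves (1). Since $x_{k+1}\in\mathcal V_k$ and $Gx_{k+1}-b-D(x_k)=r_k\perp\mathcal V_k$, induction shows that Algorithm 1 produces exactly $x_2,\dots,x_{L+1}$. Finally, $\|x^*\|\le3.5$ and $\|x_k-x^*\|\ge1.4-3t>3.5/3$ for $2\le k\le L+1$. The case $k=1$ is trivial. ∎
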